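\documentclass[journal,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,cite}
\newtheorem{thm}{Theorem}
\newtheorem{prop}{Proposition}
\newtheorem{lem}{Lemma}
\newtheorem{cor}{Corollary}
\theoremstyle{definition}
\newtheorem{mydef}{Definition}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cT}{\mathcal{T}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\bZ}{\mathbf{Z}}
\newcommand{\RS}{R_{\Sigma}}
\newcommand{\In}{\mathsf{In}}
\newcommand{\Out}{\mathsf{Out}}

\begin{document}

\title{The Shannon Capacity Region of Two-Destination Smart Repeater Trees with Relay-Degraded Erasure Channels}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A source sends two private messages and a common message to two destinations through a tree of relays. Each edge is a broadcast packet erasure channel that can be heard by the relay it addresses and by either destination. Edges are orthogonal and independent, acknowledgments are public, and scheduling does not depend on the messages. We determine the Shannon capacity region of every such tree that is \emph{relay-degraded}, meaning that no destination hears a packet that the addressed relay misses. The size and shape of the tree are arbitrary, and so is the joint erasure law of the destinations on each edge. Apart from the scheduling constraints, the region is a linear program with a constant number of variables per edge, and linear codes over any finite field attain it. Unlike in one-hop channels, it can be strictly smaller than the intersection of the two regions obtained by giving one destination's packets to the other.

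Without degradedness, the same program gives the capacity region within a factor that does not depend on the depth. We also obtain exact regions for all erasure laws when the relays' own erasures are known one slot ahead, or when overheard packets are fed back to the addressed relay. Finally, we determine the capacity region when an arbitrary wired network feeds several relay-degraded trees, provided the two destinations have equal success probabilities on each edge.
\end{abstract}

\section{Introduction}

Cellular coverage can be extended by feeding relays over the air, and these relays may feed further relays. The resulting backhaul is often a tree. Its links are engineered and fairly reliable. A mobile user, in contrast, picks up packets at random from nearby transmitters, including packets addressed to a relay. We ask how much traffic such a network can deliver when every node is free to code.

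For one multicast session, networks of broadcast packet erasure channels (PECs) meet the cut-set bound \cite{Dana}. For two flows with acknowledgment feedback, the one-hop problem is well understood. Georgiadis and Tassiulas \cite{GT} solved a single PEC, and Wang and Han \cite{WH} solved parallel PECs. Channel memory and a common message are treated in \cite{HS} and \cite{VLW}. Beyond one hop, exact regions are known for particular small networks, such as those in \cite{KW,HW3}. For general topologies, Geng \emph{et al.} \cite{Geng} gave an outer bound and showed that it is tight in sum rate on a specific network, and Kannan and Viswanath \cite{KV} gave approximations within polylogarithmic factors.

Our starting point is the smart repeater of Han and Wang \cite{HW}, which has one source, one relay and two destinations. They posed it as a small instance of the problem of optimal coding in wireless relay networks, and derived numerically close inner and outer bounds for linear codes. Their outer bound enumerates $154$ types of coding vectors, and their scheme tracks $16$ queues. Such case analyses grow quickly with the number of relays. We replace them by arguments that do not depend on the size of the tree and that apply to all codes.

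\textbf{Contributions:} We study trees with two destinations in which each relay listens only to its own incoming edge. The results are the following.
\begin{itemize}
\item If no destination hears a packet that the addressed relay misses, the Shannon capacity region is an explicit linear program, and linear codes attain it (Theorem~\ref{thm:main}). This is the erasure version of the degraded relay channel of \cite{CEG}. No ordering between the destinations is assumed.
\item For arbitrary erasure laws, the program is an outer bound and a fraction $\kappa$ of it is achievable. Here $\kappa$ is the smallest probability, over all edges, that the addressed relay hears a packet given that some node does. With either of two kinds of extra side information, we obtain the exact region for all laws (Proposition~\ref{prop:general}).
\item If an arbitrary wired network feeds relay-degraded trees, and the destinations have equal success probabilities on each edge, the capacity region is again a linear program, and the wired network only needs to route (Theorem~\ref{thm:core}).
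\item In \cite{GT,WH}, capacity is the intersection of the two regions obtained by revealing one destination's packets to the other. This principle fails in a tree with a single transmitting relay (Section~\ref{sec:ex}).
\end{itemize}
We do not determine the exact capacity of non-degraded trees under acknowledgments alone. That case includes the general network of \cite{HW}.

Several ingredients are borrowed. The converse uses the enhancement argument of \cite{OL,GT}, which \cite{Geng} combined with cuts, and per-slot information quantities like those in \cite{HS}. Mixing two fresh packets and later sending one of them as a remedy is used in \cite{WH,HS}. Mixing a fresh packet with one that the relay already holds is an operation of \cite{HW}, which our piggybacking rule extends. Sending corrections in a later block follows \cite{SW}, and the multicast analysis follows \cite{ACLY,Dana}. What is new is a set of three flow constraints per subtree, and a scheme showing that these constraints and the cuts are the only obstacles.

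\section{Problem Definition and Useful Notations}

\subsection{The Smart Repeater Tree}

Consider a finite tree rooted at the source $s$, with edge set $\cE$ directed away from $s$. The other nodes are relays. The destinations $D=\{d_1,d_2\}$ lie outside the tree and send only acknowledgments.

When an edge $e$ is used, its tail sends one packet, an element of $\mathbb{F}_q$. A random subset $Z_e$ of $\{\text{head of }e,\,d_1,\,d_2\}$ hears the packet. The law of $Z_e$ is arbitrary and may differ from edge to edge. Reception sets of different uses are independent of one another and of the messages.

An edge that ends at a leaf is a pure access channel. A leaf never transmits, so we may declare that it hears exactly when some destination does. The network of \cite{HW} is a path of two edges: one from $s$ to the relay, and one from the relay to a leaf.

Time is slotted. At the start of slot $t$, a state $\omega_t$ is announced. The states are i.i.d.\ on a finite set and independent of everything else. A set $\sigma(t)$ of edges is then chosen from a given family $\mathcal{A}(\omega_t)$, and each chosen edge is used once, without interference. The reception sets are announced to all nodes at the end of the slot. We call the announced information the \emph{public history}. As in \cite{HW}, $\sigma(t)$ is a function of the public history only. The possible vectors of activity fractions form the polytope
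\[
\cT=\sum_{\omega}\Pr(\omega)\,\mathrm{conv}\{\mathbf{1}_\sigma:\sigma\in\mathcal{A}(\omega)\}.
\]
This covers half-duplex constraints and spatial reuse. Plain time-sharing gives $\cT=\{\tau\ge0:\sum_e\tau_e\le1\}$.

The source has independent uniform messages $W_0,W_1,W_2$ of $nR_0,nR_1,nR_2$ packets. After $n$ slots, $d_i$ must decode $(W_0,W_i)$. The source may send any function of the messages and the public history. A relay may send any function of the public history and the packets it has heard in earlier slots. A code is \emph{linear} if these functions are $\mathbb{F}_q$-linear for each public history.

\begin{mydef}
The capacity region $\cC$ is the closure of the set of triples $(R_0,R_1,R_2)$ for which there are codes whose error probability tends to zero as $n\to\infty$.
\end{mydef}

A random seed can always be fixed without increasing the error probability. We therefore use deterministic codes in the converse and a shared seed in the scheme.

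\subsection{Notation}

Throughout, $\{i,j\}=\{1,2\}$ and $\RS=R_0+R_1+R_2$. For each edge let
\[
a_{e,i}=\Pr(d_i\in Z_e),\quad a_e=\Pr(Z_e\cap D\ne\emptyset),\quad
\rho_e=\Pr(\text{head}\in Z_e),\quad p_e=\Pr(Z_e\ne\emptyset).
\]
We assume $p_e>0$, since otherwise $e$ and everything below it can be deleted.

Let $\cE_e$ consist of $e$ and all edges below it. A \emph{cut} is a set $\Gamma\subseteq\cE$, possibly empty, in which no edge lies below another. Put $\cE_\Gamma=\bigcup_{e\in\Gamma}\cE_e$, and let $U_\Gamma$ be the set of heads of the edges in $\cE_\Gamma$. Entropies are taken to base $q$.

\section{Capacity Outer Bound}

For $\tau\ge0$, let $\Lambda(\tau)$ be the set of nonnegative triples $(R_0,R_1,R_2)$ for which there are numbers $u_{e,0},u_{e,1},u_{e,2}$, $e\in\cE$, satisfying four groups of conditions.

\noindent$\bullet$ Group 1 (\emph{time budgets}). For every edge $e$ and $i=1,2$,
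\begin{equation}\label{g1}
0\le u_{e,i}\le u_{e,0}\le\tau_e .
\end{equation}
$\bullet$ Group 2 (\emph{exposure}). For $i=1,2$,
\begin{equation}\label{g2}
\sum_{e\in\cE}a_eu_{e,i}=R_i .
\end{equation}
$\bullet$ Group 3 (\emph{subtree flows}). For every edge $e$ and $k=0,1,2$,
\begin{equation}\label{g3}
\sum_{f\in\cE_e}a_fu_{f,k}\le p_eu_{e,k}.
\end{equation}
$\bullet$ Group 4 (\emph{cuts}). For every cut $\Gamma$ and $i=1,2$,
\begin{equation}\label{g4}
\RS\le c_i(\Gamma):=\sum_{e\in\Gamma}p_e\tau_e+\sum_{e\notin\cE_\Gamma}\big[a_{e,i}(\tau_e-u_{e,j})+a_eu_{e,j}\big].
\end{equation}
Set $\Lambda=\bigcup_{\tau\in\cT}\Lambda(\tau)$, which is a polytope.

\begin{prop}\label{prop:outer}
For every tree and all erasure laws, $\cC\subseteq\Lambda$.
\end{prop}

One can read $u_{e,i}$ as the time during which $e$ carries information about $W_i$ that is new to the two destinations together, even given the other messages. Similarly, $u_{e,0}$ is the time during which $e$ carries anything new to them. Group 2 says that all of $W_i$ must reach the pair. Group 3 says that a subtree cannot reveal more new information than enters it. Group 4 charges the time spent exposing $W_j$ against the time available for serving $d_i$.

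The cuts need not be enumerated. Minimizing $c_i(\Gamma)$ from the leaves upward shows that \eqref{g4} holds if and only if there are numbers $m_{e,i}$ with
\[
m_{e,i}\le p_e\tau_e,\qquad
m_{e,i}\le a_{e,i}(\tau_e-u_{e,j})+a_eu_{e,j}+\sum_{f\text{ child of }e}m_{f,i},\qquad
\RS\le\sum_{e\text{ leaving }s}m_{e,i}.
\]
Apart from $\tau\in\cT$, the program thus has $O(|\cE|)$ variables and constraints.

To prove Proposition~\ref{prop:outer}, fix a code of length $n$. Let $\bZ$ be the complete public history, which is independent of the messages. Write $H_{\bZ}$ for entropy computed with $\bZ$ held at its realized value. Let $\tau_e$ be the expected number of uses of $e$ divided by $n$, so that $\tau\in\cT$.

Order the uses by slot, and within a slot by a fixed order of the edges. For a set $A$ of nodes other than $s$, let $Y_A$ list the packets heard by at least one node of $A$. Let $Y_A^{<(t,e)}$ be the part that precedes the packet $X_e(t)$ sent on $e$ in slot $t$. For $S\subseteq\{0,1,2\}$ define
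\[
x_e(A|S)=\frac1n\sum_{t=1}^n\mathbb{E}\Big[1_{\{e\in\sigma(t)\}}\,H_{\bZ}\big(X_e(t)\,\big|\,Y_A^{<(t,e)},W_S\big)\Big].
\]
This quantity lies in $[0,\tau_e]$ and does not increase when $A$ or $S$ grows. It is zero if the tail of $e$ is in $A$. The expression inside the expectation depends only on the states up to slot $t$ and on earlier reception sets. It is therefore independent of the reception set of use $(t,e)$, and the chain rule gives
\begin{equation}\label{chain}
\frac1nH(Y_A|W_S,\bZ)=\sum_e\Pr(Z_e\cap A\ne\emptyset)\,x_e(A|S).
\end{equation}
We choose
\begin{equation}\label{udef}
u_{e,0}=x_e(D|\emptyset),\qquad u_{e,i}=x_e(D|\{0,j\}).
\end{equation}

For a set $U$ of relays, let $\In(U)$ be the set of edges entering $U$, and let $\Out(U)$ be the set of edges with neither end in $U$. All remaining edges have their tail in $U$. The next lemma does not use the tree structure.

\begin{lem}\label{lem:cut}
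For every set $U$ of relays, $k\in\{0,1,2\}$ and $i\in\{1,2\}$,
\begin{align}
\sum_{e\notin\Out(U)}a_eu_{e,k}&\le\sum_{e\in\In(U)}p_eu_{e,k},\label{la}\\
\RS-\epsilon_n&\le\sum_{e\in\In(U)}p_e\tau_e+\sum_{e\in\Out(U)}\big[a_{e,i}(\tau_e-u_{e,j})+a_eu_{e,j}\big],\label{lb}
\end{align}
where $\epsilon_n\to0$ along any sequence of codes with vanishing error probability.
\end{lem}

\begin{proof}
Let $A'=D\cup U$. Apply \eqref{chain} to both sides of $H(Y_D|W_S,\bZ)\le H(Y_{A'}|W_S,\bZ)$, and use $x_e(A'|S)\le x_e(D|S)$. This gives
\[
\sum_ea_ex_e(D|S)\le\sum_{e\in\Out(U)}a_ex_e(D|S)+\sum_{e\in\In(U)}p_ex_e(D|S).
\]
Cancelling the common terms proves \eqref{la}.

Now let $A=\{d_i\}\cup U$ and $S=\{0,i\}$. The set $A$ can decode $W_S$, and $A'$ can decode $W_j$. By Fano's inequality,
\[
n(\RS-\epsilon_n)\le H(Y_A|\bZ)-H(Y_A|W_S,\bZ)+H(Y_{A'}|W_S,\bZ).
\]
Expand the right side by \eqref{chain}, and put $\xi_e=x_e(A'|S)$. Monotonicity gives
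\[
0\le x_e(A|\emptyset)-x_e(A|S)\le\tau_e-\xi_e,\qquad \xi_e\le u_{e,j}.
\]
An edge with its tail in $U$ contributes nothing. An edge of $\In(U)$ contributes at most $p_e(\tau_e-\xi_e)+p_e\xi_e=p_e\tau_e$. An edge of $\Out(U)$ contributes at most $a_{e,i}(\tau_e-\xi_e)+a_e\xi_e$. This is nondecreasing in $\xi_e$ because $a_e\ge a_{e,i}$, and \eqref{lb} follows.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:outer}]
The numbers \eqref{udef} satisfy \eqref{g1} by monotonicity. By \eqref{chain},
\[
\sum_ea_eu_{e,i}=\tfrac1nH(Y_D|W_0,W_j,\bZ)=\tfrac1nI(W_i;Y_D|W_0,W_j,\bZ),
\]
which tends to $R_i$ by Fano's inequality. For $U=U_\Gamma$ we have $\In(U)=\Gamma$ and $\Out(U)=\cE\setminus\cE_\Gamma$. Hence \eqref{la} with $\Gamma=\{e\}$ is \eqref{g3}, and \eqref{lb} is \eqref{g4} up to $\epsilon_n$. Passing to a subsequence along which $(\tau,u)$ converges completes the proof.
\end{proof}

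\section{Capacity Inner Bound}

\subsection{The Capacity Region in the Relay-Degraded Scenario}

\begin{mydef}
An edge is \emph{relay-degraded} if $\rho_e=p_e$, that is, if its head hears every packet on it that a destination hears.
\end{mydef}

Noiseless backhaul edges are relay-degraded, however they are overheard. So are lossy edges that no destination overhears, and all access edges.

\begin{thm}\label{thm:main}
If every edge of the tree is relay-degraded, then $\cC=\Lambda$ for every field size $q$, and linear codes achieve the whole region.
\end{thm}

In a tree of depth one, Group 3 is vacuous and only the empty cut matters. The theorem then reduces to the regions of \cite{GT,WH,VLW}.

Any $\tau\in\cT$ can be realized by drawing $\sigma(t)$ from a fixed distribution given $\omega_t$. Theorem~\ref{thm:main} therefore follows from Proposition~\ref{prop:outer} and the next statement.

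\begin{prop}\label{prop:inner}
Let all edges be relay-degraded and let $\tau\ge0$. Suppose that in each block of $n$ slots, with probability tending to one, each edge $e$ can be used at least $\tau_en-o(n)$ times. Then linear codes achieve $\Lambda(\tau)$.
\end{prop}

The scheme has two layers. In the first, each private packet, alone or mixed with a packet of the other flow, is assigned to one edge. It is repeated there until some destination hears it. Once the head of the edge knows it, each repetition carries a second packet at no cost. The second layer multicasts the corrections that the destinations need in order to untangle the first.

\subsection{The Coding Operations}

Fix a triple in $\Lambda(\tau)$ and a solution $u$ of \eqref{g1}--\eqref{g4}. Divide the time of edge $e$ into four phases, of lengths
\begin{equation}\label{ydef}
y_{e,0}=\tau_e-u_{e,0},\quad y_{e,1}=u_{e,0}-u_{e,2},\quad y_{e,2}=u_{e,0}-u_{e,1},\quad y_{e,3}=u_{e,1}+u_{e,2}-u_{e,0}.
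\end{equation}
Note that $y_{e,i}+y_{e,3}=u_{e,i}$ and $y_{e,1}+y_{e,2}+y_{e,3}=u_{e,0}$. For $\theta,\theta'\in\{1,2,3\}$, we say that phase $\theta$ \emph{admits} type $\theta'$ if $\theta=\theta'$ or $\theta=3$. The following lemma is proved in Appendix~\ref{app:plan}.

\begin{lem}\label{lem:plan}
The numbers $u_{e,0}$ can be chosen so that all $y_{e,\theta}$ are nonnegative and the following holds. For each edge $e$ there are numbers $\psi_{\theta\theta'}\ge0$, $\theta,\theta'\in\{1,2,3\}$, which vanish unless $\theta$ admits $\theta'$ and satisfy
\[
\sum_{\theta}\psi_{\theta\theta'}=\sum_{f\in\cE_e\setminus\{e\}}a_fy_{f,\theta'},\qquad
\sum_{\theta'}\psi_{\theta\theta'}\le(p_e-a_e)\,y_{e,\theta}.
\]
\end{lem}

Fix $\delta\in(0,\frac12)$ and put $\mu=(1-\delta)n$ and $\nu=(1-2\delta)n$. Let $L$ be the depth of the tree. We send $B$ batches of data in $B+2L-1$ blocks of $n$ slots.

\emph{1) Carriers.} In each batch, edge $e$ \emph{owns} $\lfloor\nu a_ey_{e,\theta}\rfloor$ \emph{carriers} of each type $\theta\in\{1,2,3\}$. A carrier of type $i\in\{1,2\}$ is one packet of $W_i$. A carrier of type 3 is the sum of one packet of $W_1$ and one packet of $W_2$. The source forms all carriers, and uses each private packet in exactly one of them. By \eqref{g2}, a batch contains $\nu R_i-O(1)$ packets of $W_i$.

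\emph{2) Timing.} Each batch also has a \emph{common list}, defined in step 4. A \emph{common symbol} is a linear combination of the entries of one such list, drawn as in step 5. An edge at depth $\ell\in\{1,\dots,L\}$ handles the carriers of batch $b$ in block $b+\ell-1$, and the common symbols of batch $b$ in block $b+L+\ell-1$. Carriers and common symbols with a batch index outside $\{1,\dots,B\}$ are zero packets.

\emph{3) One edge in one block.} At the start of the block, the tail of $e$ holds the carriers of the current batch that are owned by edges of $\cE_e$. It divides those owned by $\cE_e\setminus\{e\}$ among three queues, placing at most $\lceil\nu\psi_{\theta\theta'}\rceil$ carriers of type $\theta'$ in queue $\theta$. By Lemma~\ref{lem:plan} this is possible, and queue $\theta$ contains only types admitted by phase $\theta$. Its length is at most $\nu(p_e-a_e)y_{e,\theta}+3$, and it is empty if $y_{e,\theta}=0$.

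Phase $\theta\in\{0,1,2,3\}$ lasts $\lfloor\mu y_{e,\theta}\rfloor$ uses of $e$. In phase 0 the tail sends a freshly drawn common symbol in every use.

In phase $\theta\ge1$, let $c$ be the first type-$\theta$ carrier owned by $e$ that is not yet \emph{retired}. Let the \emph{passenger} $\pi$ be the first packet of queue $\theta$, or a freshly drawn common symbol if that queue is empty. The tail acts as follows.
\begin{itemize}
\item If the head has not yet heard $c$, it sends $c$.
\item If the head has heard $c$, it sends $c+\pi$.
\item If all its type-$\theta$ carriers are retired, it sends $\pi$.
\end{itemize}
In the last two cases the head recovers $\pi$ whenever it hears the transmission, and a queued passenger then leaves its queue. In the first two cases, $c$ is retired as soon as a destination hears the transmission. We denote that transmitted packet by $V_c$. Since $e$ is relay-degraded, its head also hears $V_c$.

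\emph{4) The common list.} Write
\[
V_c=V_c^{(0)}+V_c^{(1)}+V_c^{(2)}.
\]
Here $V_c^{(0)}$ is the passenger if $V_c$ has a common symbol as passenger, and is zero otherwise. The term $V_c^{(i)}$ is the sum of the $W_i$-packets that occur in $c$ and in its passenger, the latter being counted only if it is a carrier. If $c$ has type $i$, then $V_c^{(j)}=0$, because phase $i$ admits only type $i$.

The common list of a batch consists of $\lfloor\nu R_0\rfloor$ packets of $W_0$, held by $s$, and the entries in Table~\ref{tab}. The stated nodes do hold these entries, since a node can recompute every transmission in its subtree from its own transmissions and the public history. The list of batch $b$ is complete at the end of block $b+L-1$.

\begin{table}[t]
\caption{Entry added to the common list when a carrier $c$ owned by $e$ is retired}\label{tab}
\centering
\renewcommand{\arraystretch}{1.4}
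\begin{tabular}{|c|c|c|c|}
\hline
Type of $c$ & Destinations that heard $V_c$ & Entry & Held initially by\\
\hline
$i\in\{1,2\}$ & $d_i$, and possibly $d_j$ & none & \\
$i\in\{1,2\}$ & $d_j$ only & $V_c$ & the head of $e$ and its ancestors\\
$3$ & $d_1$, and possibly $d_2$ & $V_c^{(2)}$ & $s$\\
$3$ & $d_2$ only & $V_c^{(1)}$ & $s$\\
\hline
\end{tabular}
\end{table}

\emph{5) Common symbols.} Treat the entries of one common list as formal unknowns. Each node $v$ of the tree has a space $K_v$ of coefficient vectors. It is spanned by the unit vectors of the entries that $v$ holds initially, and by the vectors of the common symbols that $v$ recovers on its incoming edge. By step 2, $K_v$ is final before $v$ starts sending symbols of this list. To draw a common symbol, $v$ picks an independent uniform vector from $K_v$, using the shared seed. The space $K_s$ is the whole space, and the space of a child is contained in that of its parent.

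\subsection{The Correctness Proof}

Keep $B$ and $\delta$ fixed and let $n\to\infty$. Put $\varphi_e=\sum_{f\in\cE_e}a_fu_{f,0}$.

\begin{lem}\label{lem:count}
With probability tending to one, the following hold for every edge $e$ in every block.
\begin{enumerate}
\item[(a)] All carriers owned by $e$ are retired, and the head recovers all carriers owned by edges below $e$.
\item[(b)] The head recovers at least $\mu(p_e\tau_e-\varphi_e)-o(n)$ common symbols.
\item[(c)] Destination $d_i$ hears at least $\mu a_{e,i}y_{e,0}-o(n)$ packets in phase 0.
\item[(d)] At most $\nu(a_e-a_{e,i})y_{e,i}+o(n)$ carriers of type $i$ are retired without $d_i$ hearing. There are none if $(a_e-a_{e,i})y_{e,i}=0$.
\end{enumerate}
\end{lem}

\begin{proof}
The four phases need at most $\mu\tau_e$ uses, so they fit in the block. By the law of large numbers, phase $\theta$ has $\mu a_ey_{e,\theta}\pm o(n)$ uses heard by a destination and $\mu p_ey_{e,\theta}\pm o(n)$ uses heard by the head.

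Let $\theta\ge1$. Every use heard by a destination retires a carrier, as long as one remains. Since $\mu-\nu=\delta n$, all owned carriers are retired. Every use heard by the head delivers either an owned carrier, at most once per carrier, or a passenger. The owned and queued carriers of phase $\theta$ number at most $\nu p_ey_{e,\theta}+3$, and there are none if $y_{e,\theta}=0$. So the queue empties, which proves (a).

Over all four phases the head hears $\mu p_e\tau_e\pm o(n)$ uses. At most $\nu\varphi_e$ of them deliver carriers, and the rest deliver common symbols. This proves (b). Claims (c) and (d) follow from the law of large numbers. For (d), note that $d_i$ misses each retiring transmission independently with probability $(a_e-a_{e,i})/a_e$.
\end{proof}

By induction on depth, (a) justifies the assumption made at the start of step 3. The next lemma, proved in Appendix~\ref{app:multi}, is the only place where Group 4 is used.

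\begin{lem}\label{lem:multi}
With probability tending to one, both destinations recover all $B$ common lists.
\end{lem}

\begin{proof}[Proof of Proposition~\ref{prop:inner}]
Assume the conclusions of Lemmas~\ref{lem:count} and~\ref{lem:multi}. Each destination then knows $W_0$. It also knows every common symbol, and hence every $V_c^{(0)}$.

We claim that $d_i$ knows $V_c^{(i)}$ for every carrier $c$ of type $i$ or 3. If $c$ has type $i$, then $d_i$ either heard $V_c$ or found it in the common list, and $V_c^{(i)}=V_c-V_c^{(0)}$. If $c$ has type 3, Table~\ref{tab} leaves two cases. Either the list contains $V_c^{(i)}$, or it contains $V_c^{(j)}$ and $d_i$ heard $V_c$. In the second case $d_i$ subtracts $V_c^{(0)}+V_c^{(j)}$ from $V_c$. This proves the claim.

Now $V_c^{(i)}$ is the $W_i$-packet of $c$, possibly plus the $W_i$-packet of a carrier of the same batch owned by a strictly lower edge. Working from the leaves upward, $d_i$ recovers all of its packets.

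Every operation is linear. The rates approach $(1-2\delta)\frac{B}{B+2L-1}(R_0,R_1,R_2)$ as $n\to\infty$. Let $B\to\infty$ and $\delta\to0$.
\end{proof}

\subsection{General Erasure Laws}

We now drop degradedness. Let $\kappa=\min_e\rho_e/p_e$.

\begin{prop}\label{prop:general}
For every tree and all erasure laws, the following hold.
\begin{enumerate}
\item[(a)] $\kappa\Lambda\subseteq\cC\subseteq\Lambda$, and linear codes achieve $\kappa\Lambda$.
\item[(b)] If each packet heard by a destination is also fed back to the head of its edge, the capacity region is $\Lambda$.
\item[(c)] Suppose instead that before each slot it is announced, for each edge, whether its head would hear. Nothing is announced for edges that end at leaves. Then the capacity region is the region $\Lambda$ of a relay-degraded tree with at most $2|\cE|$ edges, constructed below.
\end{enumerate}
\end{prop}

\begin{proof}
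(a) The outer bound is Proposition~\ref{prop:outer}. For the inner bound, we emulate a relay-degraded edge with the same $a_{e,1},a_{e,2},a_e,p_e$. Send the packet once. If a destination hears it and the head does not, repeat it until the head does, and let the destinations ignore the repetitions. An emulated use takes $1+(p_e-\rho_e)/\rho_e\le1/\kappa$ real uses on average. Within a block, the scheme runs each edge separately from the others. Proposition~\ref{prop:inner} therefore applies and achieves $\Lambda(\kappa\tau)=\kappa\Lambda(\tau)$ for every $\tau\in\cT$.

(b) The feedback makes every edge relay-degraded and does not change $a_{e,1},a_{e,2},a_e,p_e$. Apply Theorem~\ref{thm:main}.

(c) Replace each edge $e$ that does not end at a leaf by two edges with the same tail. The first leads to the old head and has the law of $Z_e$ given that the head hears. The second leads to a new leaf and has the destinations' law given that the head does not hear. Add the announced bits to $\omega_t$, and let them determine which of the two edges is available. The new tree is equivalent to the given network, and all its edges are relay-degraded. Apply Theorem~\ref{thm:main}.
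\end{proof}

For the four-node network of \cite{HW}, write $a_1,a_2,a,p$ for the parameters of the source's edge. Write $b_i$ for the probability that $d_i$ hears the relay, and $b$ for the probability that at least one destination does.

\begin{cor}
Suppose that the source's edge is relay-degraded, or that the destinations' packets are fed back to the relay. Then the Shannon capacity region of the smart repeater consists of the pairs $(R_1,R_2)$ for which there are $t_s+t_r\le1$, $u_i\in[0,t_s]$ and $v_i\in[0,t_r]$ such that, for $i=1,2$,
\[
R_i=au_i+bv_i\le pu_i,\qquad R_1+R_2\le pt_s,\qquad R_i\le a_i(t_s-u_j)+b_i(t_r-v_j).
\]
\end{cor}

\begin{proof}
These are the conditions \eqref{g1}--\eqref{g4} with $R_0=0$. The case $k=0$ of \eqref{g3} holds with $u_0=\max(u_1,u_2)$ and $v_0=\max(v_1,v_2)$. The cut at the relay's edge is implied by the empty cut.
\end{proof}

\section{Networks with an Arbitrary Wired Core}

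Now let $s$ belong to an arbitrary directed graph of noiseless links with given capacities. These links are always available and are not overheard. Some of its nodes, the \emph{gateways} $1,\dots,G$, are the roots of disjoint trees of radio edges, which are scheduled jointly as before. A vector $g=(g_1,\dots,g_G)$ is \emph{routable} if some flow from $s$ in the wired graph delivers $g_k$ to each gateway $k$ simultaneously.

\begin{thm}\label{thm:core}
Let every radio edge be relay-degraded and satisfy $a_{e,1}\le a_{e,2}$. A triple with $R_1\ge R_2$ is in the capacity region if and only if there are $\tau\in\cT$, numbers $u_e\in[0,\tau_e]$ for the radio edges, and a routable $g$, such that for all radio edges $e$ and all gateways $k$,
\begin{equation}\label{core}
\sum_fa_fu_f=R_2,\qquad\sum_{f\in\cE_e}a_fu_f\le p_eu_e,\qquad
\alpha_k\le g_k\le M_k,\qquad\sum_{k}g_k=\RS .
\end{equation}
Here $\alpha_k$ is the sum of $a_eu_e$ over tree $k$, and $M_k$ is the minimum of $c_1(\Gamma)$ computed within tree $k$ with $u_{e,2}=u_e$. If $a_{e,1}=a_{e,2}$ for all $e$, exchanging the roles of the destinations gives the rest of the capacity region.
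\end{thm}

\begin{proof}
\emph{Achievability.} Routing along the flow turns the core into a star of noiseless edges of rates $g_k$, at the cost of a bounded delay per block. The network is then a tree in which the $k$th star edge has $p_e=1$, $a_e=0$ and $\tau_e=g_k$. Set $u_{e,0}=u_{e,1}=u_{e,2}$, equal to $u_e$ on radio edges and to $g_k$ on the $k$th star edge.

By \eqref{core}, Groups 1--3 hold for the triple $(R_0+R_1-R_2,R_2,R_2)$, whose sum is again $\RS$. In any cut, branch $k$ contributes at least $\min(g_k,M_k)=g_k$ to $c_1$. Also $c_2(\Gamma)\ge c_1(\Gamma)$, because $a_{e,2}\ge a_{e,1}$. So Group 4 holds, and Proposition~\ref{prop:inner} applies. The extra common rate $R_1-R_2$ carries the rest of $W_1$.

\emph{Converse.} Treat a wired link as an edge with $p_e=1$ and $a_e=0$, whose $\tau_e$ is at most its capacity. Lemma~\ref{lem:cut} still applies. Take $u_e=u_{e,2}$ and pass to a limit as in Proposition~\ref{prop:outer}. This gives the first two conditions of \eqref{core}. The second of them and $u_e\le\tau_e$ imply $\alpha_k\le M_k$.

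For a set $J$ of gateways, let $F(J)$ be the minimum wired cut between $s$ and $J$, with $F(J)=\infty$ if $s\in J$. Let $U$ consist of the sink side of such a cut and all trees rooted in it. Then \eqref{la} gives
\begin{equation}\label{c1}
\sum_{k\in J}\alpha_k\le F(J).
\end{equation}
In each remaining tree, add to $U$ the set $U_\Gamma$ of a cut that attains $M_k$. Then \eqref{lb} gives
\begin{equation}\label{c2}
\RS\le F(J)+\sum_{k\notin J}M_k .
\end{equation}

By \eqref{c1} and the max-flow min-cut theorem, $(\alpha_k)$ is routable. Join each gateway $k$ to a new sink by an arc of capacity $M_k$. The vector $(\alpha_k)$ gives a feasible flow of value $R_2\le\RS$. By \eqref{c2}, the maximum flow is at least $\RS$. Augment along shortest augmenting paths until the value is $\RS$. Such paths never decrease the flow on an arc into the sink, so the final flows $g_k$ on these arcs satisfy \eqref{core}.
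\end{proof}

\section{Numerical Examples}\label{sec:ex}

All examples have $R_0=0$.

\emph{1) A line in which the destinations act as one receiver.} Take a path of $N+1$ edges, with one active edge per slot. Each of the first $N$ edges is noiseless for its head and is overheard by at least one destination with probability $a>0$. The last edge is noiseless for both destinations. If $(1-a)^N\ge\frac12$, the sum capacity is
\[
R^*=\frac{a}{1-(1-a)^{N+1}},
\]
however the overhearing is divided between the destinations. In particular, letting them pool their packets would not increase it.

Indeed, the cut at edge $\ell$ gives $\RS\le\tau_\ell+a\sum_{k<\ell}\tau_k$. Multiply by $(1-a)^{N+1-\ell}$ and sum over $\ell$. Every $\tau_k$ gets total weight one, so $\RS\le R^*$. Conversely, take $\tau_\ell=R^*(1-a)^{\ell-1}$. Set all three $u$-variables to $\tau_\ell$ on the first $N$ edges, and to $\tau_{N+1}-R^*/2\ge0$ on the last. Then \eqref{g1}--\eqref{g4} hold with $R_1=R_2=R^*/2$.

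\emph{2) The two enhanced networks do not determine the capacity.} Let the following four edges be active in every slot.
\begin{itemize}
\item Edge $e_0$ joins $s$ to a relay $r$. It succeeds with probability $5/6$ and is not overheard.
\item For $i=1,2$, edge $e_i$ is an access edge of $r$. It is heard by $d_i$ alone with probability $2/6$, by $d_j$ alone with probability $1/6$, and otherwise by neither.
\item Edge $e_3$ is an access edge of $s$. It is heard by both destinations with probability $1/6$, and otherwise by neither.
\end{itemize}
Consider $R_1=R_2=R$. By symmetry and convexity we may take $u_{e_i,i}=x$, $u_{e_i,j}=y$ and $u_{e_3,i}=z$. Group 2, the empty cut, and the case $k=0$ of \eqref{g3} at $e_0$ give
\begin{equation}\label{ex2}
6R=3x+3y+z,\qquad 12R\le4+2x+y,\qquad x\le5/6 .
\end{equation}
The first two relations imply $R\le(4+x)/10$, so $R\le29/60$. The choice $(x,y,z)=(5/6,2/15,0)$ extends to a solution of the whole program. The equal-rate capacity is therefore $29/60$.

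Now give all of $d_1$'s packets to $d_2$, so that $a_{e,2}=a_e$. Take $(u_{e,0},u_{e,1},u_{e,2})$ equal to $(1,1,1)$, $(\frac23,\frac23,0)$, $(1,0,1)$ and $(1,1,0)$ on $e_0,e_1,e_2,e_3$, respectively. This satisfies \eqref{g1}--\eqref{g4} with $R=1/2$. The opposite enhancement is symmetric. Thus $(\frac12,\frac12)$ is achievable in both enhanced networks but not in the original one. It is excluded by the flow constraint with $k=0$.

\emph{3) Routing in the core can fail for unordered destinations.} Give $e_1,e_2,e_3$ to three separate gateways. Join $s$ to a hub, and the hub to each gateway, by wired links of capacity one. This network is a tree, and Theorem~\ref{thm:main} achieves $R=1/2$ with $x=1$ and $y=z=0$. Suppose instead that the core is replaced by a star with $g_1+g_2+g_3\le1$. At $R=1/2$, the first two relations of \eqref{ex2} force $x=1$ and $y=0$. Group 3 then forces $g_1=g_2=1/2$, so $g_3=0$. The cut at the third star edge has value $5/6<\RS$. Routing is thus not optimal in general without the ordering assumed in Theorem~\ref{thm:core}.

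\emph{4) Lossy backhaul.} In the numerical example of \cite{HW}, the relay and the two destinations hear the source independently with probabilities $0.8$, $0.15$ and $0.25$. This gives $\kappa=0.8/0.8725>0.91$. For the probabilities $0.9$, $0.1$ and $0.1$ we get $\kappa>0.97$. By Proposition~\ref{prop:general}, the scheme attains at least these fractions of the Shannon capacity region on every tree whose backhaul edges have the respective law, whatever its depth.

\section{Conclusion}

For two destinations served by a relay-degraded tree with public acknowledgments, the Shannon capacity region is given by exposure conditions, three flow constraints per subtree and two families of cuts. A linear scheme that piggybacks data on repeated packets attains it. The same method handles arbitrary wired cores when the destinations have equal success probabilities on each edge. Three cases are not solved exactly here: non-degraded edges under acknowledgments alone, general wired cores with unordered destinations, and relays that listen to several radio edges.

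\appendices

\section{Proof of Lemma~\ref{lem:plan}}\label{app:plan}

Keep $\tau$, $u_{e,1}$ and $u_{e,2}$ fixed, and choose the $u_{e,0}$ to minimize $\sum_eu_{e,0}$ subject to \eqref{g1} and \eqref{g3}. They do not appear in \eqref{g2} or \eqref{g4}. Fix an edge $e$, and put
\[
\gamma=p_e-a_e\ge0,\qquad Q_k=\sum_{f\in\cE_e\setminus\{e\}}a_fu_{f,k}.
\]
Then \eqref{g3} at $e$ reads $Q_k\le\gamma u_{e,k}$. Lowering $u_{e,0}$ only relaxes the constraints of the edges above $e$. By minimality, at least one of the following holds:
\[
\text{(I)}\quad u_{e,0}=\max(u_{e,1},u_{e,2});\qquad\qquad
\text{(II)}\quad \gamma>0\ \text{ and }\ Q_0=\gamma u_{e,0}.
\]

The numbers $y_{e,0},y_{e,1},y_{e,2}$ are nonnegative by \eqref{g1}. We show $y_{e,3}\ge0$ by induction from the leaves. It is clear in case (I). In case (II), the induction hypothesis gives
\[
\gamma u_{e,0}=Q_0\le Q_1+Q_2\le\gamma(u_{e,1}+u_{e,2}).
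\]

Finding $\psi$ is a transportation problem with demands $\beta_\theta=\sum_{f\in\cE_e\setminus\{e\}}a_fy_{f,\theta}$ and capacities $\gamma y_{e,\theta}$. Type 3 can use only phase 3, and type $i$ can use phases $i$ and 3. By the max-flow min-cut theorem, the problem is feasible provided that
\[
\beta_3\le\gamma y_{e,3},\qquad
\beta_i+\beta_3\le\gamma(y_{e,i}+y_{e,3})\ \ (i=1,2),\qquad
\beta_1+\beta_2+\beta_3\le\gamma(y_{e,1}+y_{e,2}+y_{e,3}).
\]
By \eqref{ydef}, the second and third conditions are $Q_i\le\gamma u_{e,i}$ and $Q_0\le\gamma u_{e,0}$, which hold. For the first, note that $\beta_3=Q_1+Q_2-Q_0$. In case (II),
\[
\beta_3\le\gamma(u_{e,1}+u_{e,2}-u_{e,0})=\gamma y_{e,3}.
\]
In case (I), say $u_{e,0}=u_{e,i}$, so that $y_{e,3}=u_{e,j}$. Since $Q_i\le Q_0$, we get $\beta_3\le Q_j\le\gamma u_{e,j}=\gamma y_{e,3}$. \hfill$\square$

\section{Proof of Lemma~\ref{lem:multi}}\label{app:multi}

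Fix a batch and a destination $d_i$. For each cut $\Gamma$ define
\begin{align*}
\Delta(\Gamma)&=R_0+\sum_{e\in\cE}a_ey_{e,3}+\sum_{e\notin\cE_\Gamma}(a_e-a_{e,i})y_{e,i},\\
\Theta(\Gamma)&=\sum_{e\in\Gamma}(p_e\tau_e-\varphi_e)+\sum_{e\notin\cE_\Gamma}a_{e,i}y_{e,0}.
\end{align*}
By \eqref{g2} and \eqref{ydef},
\[
\RS=R_0+\sum_{e\in\cE}a_ey_{e,3}+\sum_{e\in\Gamma}\varphi_e+\sum_{e\notin\cE_\Gamma}a_eu_{e,0}.
\]
Also $a_{e,i}(\tau_e-u_{e,j})+a_eu_{e,j}-a_eu_{e,0}=a_{e,i}y_{e,0}-(a_e-a_{e,i})y_{e,i}$. Together with \eqref{g4}, these identities give
\begin{equation}\label{slack}
\Theta(\Gamma)-\Delta(\Gamma)=c_i(\Gamma)-\RS\ge0 .
\end{equation}

Condition on a schedule and on reception sets for which the conclusions of Lemma~\ref{lem:count} hold. They determine the index set of the common list, who holds each entry, and which uses carry common symbols. Only the coefficient vectors remain random.

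Destination $d_i$ already has the entries $V_c$ of type $j$, because it heard them. It also has the common symbols that it heard in phase 0. If these do not determine the list, there is a nonzero vector $w$ that vanishes on the entries of type $j$ and is orthogonal to the coefficient vectors of all those symbols. Call such a $w$ \emph{bad}.

For $w\ne0$, let $U(w)$ be the set of tree nodes $v$ with $w\perp K_v$. It does not contain $s$, and it contains the descendants of each of its members. Hence $U(w)=U_\Gamma$ for some cut $\Gamma$. Fix $\Gamma$. We bound the probability that some bad $w$ has $U(w)=U_\Gamma$.

Such a $w$ also vanishes on the entries of type $i$ created on edges of $\cE_\Gamma$, since their heads hold these entries initially. The remaining coordinates belong to $W_0$, to the carriers of type 3, and to the entries of type $i$ created outside $\cE_\Gamma$. By Lemma~\ref{lem:count}(d), there are at most $\nu\Delta(\Gamma)+o(n)$ of them. If $\Delta(\Gamma)=0$ there are none, and no such $w$ exists. Assume $\Delta(\Gamma)>0$, and fix a nonzero $w$ supported on these coordinates.

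For $w$ to be bad with $U(w)=U_\Gamma$, it must be orthogonal to two sets of vectors:
\begin{itemize}
\item those of the common symbols recovered by the heads of the edges in $\Gamma$;
\item those that $d_i$ heard in phase 0 on edges outside $\cE_\Gamma$.
\end{itemize}
By Lemma~\ref{lem:count}(b) and (c), these number at least $\mu\Theta(\Gamma)-o(n)$. Each is drawn by a node $v\notin U_\Gamma$, for which the event requires $w\not\perp K_v$. Reveal the vectors edge by edge in order of depth. The space $K_v$ is determined before $v$ draws. If $w\not\perp K_v$, each draw of $v$ is orthogonal to $w$ with probability $1/q$, independently. The event therefore has probability at most $q^{-\mu\Theta(\Gamma)+o(n)}$.

A union bound over $w$, together with \eqref{slack}, bounds the probability for this cut by
\[
q^{\nu\Delta(\Gamma)-\mu\Theta(\Gamma)+o(n)}\le q^{-\delta n\Delta(\Gamma)+o(n)}\longrightarrow0 .
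\]
The numbers of cuts, batches and destinations do not depend on $n$, so the lemma follows. \hfill$\square$

\end{document}
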